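# The Critical Read Length for Assembling a Random Diploid Genome from Unaligned Mate-Pair Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known coverage formula for haplotype assembly from mate-pairs assumes that the reads are aligned to a reference genome. We remove the reference. The genome is a uniformly random circular sequence of length $G$ over $q$ letters, with evenly spaced SNPs. The spacing lies between a large power of $\log G$ and $G^{o(1)}$. Each read has two ends of length $L$, seen through symmetric substitution noise of capacity $I$, and an unobserved insert size comparable to the spacing. With $G^{1+o(1)}$ reads, the critical length is $L=\log G/(2I)$. Below it, the reads reveal a vanishing fraction of the genome's entropy. Above it, a polynomial-time algorithm recovers both haplotypes exactly, using at most a constant factor more reads than are needed with a reference. Without noise, this length is a quarter of what single reads require. If also $L>(2/3+\epsilon)\log_q G$, the optimal coverage is asymptotically the same as with a reference.

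## I. Introduction

A diploid organism inherits two versions of each chromosome. They agree except at scattered sites, called single nucleotide polymorphisms (SNPs). The *genotype* lists the unordered pair of bases at each site. The *haplotypes* are the two sequences themselves, so they also record which variants were inherited together.

A short read seldom covers two SNPs. A *mate-pair* read can, because its two ends come from distant places on one molecule. The distance, called the insert size, varies from read to read and is not measured. Kamath, Şaşoğlu and Tse [1] determined how many such reads are needed once every read has been aligned to a reference. For $n$ SNPs, the threshold is $c^*n\log n$ reads covering two SNPs, where

$$c^*=\frac{1}{\min\{\mathbb E W,2\}\,\bigl(1-2\sqrt{\theta(1-\theta)}\bigr)}.\tag{1}$$

Here $W$ is the separation of the two ends counted in SNPs, and $\theta$ is the probability that a read reports the wrong parity.

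Without a reference, the sequence, the SNPs and the read positions must all be found from the reads. For single reads from a uniformly random genome, repeats make this impossible at any coverage when $L<(2-\epsilon)\log_qG$ [2]. Mate-pairs are a standard remedy for repeats. How short can their ends be, and how many extra reads does the missing reference cost?

We answer these questions for a uniformly random circular genome with SNPs every $D$ sites, insert sizes of order $D$, symmetric substitution noise of capacity $I$, and $G^{1+o(1)}$ reads. We assume $(\log G)^{C_*}\le D\le G^{o(1)}$ for a constant $C_*$. Writing $L\sim\ell\log G$, the critical value is

$$\ell=\frac1{2I}.\tag{2}$$

* Below (2), the reads carry $G^{1-\Omega(1)}$ nats about the genome (Theorem III.1).
* Above (2), the genotype can be recovered exactly in polynomial time from $O(GD/\log G)$ reads (Theorem IV.1). This includes haploid genomes. For polylogarithmic $D$, the number of reads is $G\,\mathrm{polylog}\,G$.
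* Above (2), if the values of $W$ have greatest common divisor one, the haplotypes can be recovered at a constant multiple of the coverage (1). If also $\ell\log q>2/3$, the optimal coverage is exactly (1) (Theorem V.1).

Informally, assembly becomes possible as soon as a read carries the $\log G$ nats needed to name its own position. Without noise, the two ends together need only half the length of a single read.

The aligned problem is studied in [1], [3], [4]. Assembly from single reads has been analyzed with noise [5], for arbitrary repeat statistics [6], and for diploids [7]. The closest precedent for (2) is the work of Frieze, Preparata and Upfal on gapped probes [8], [9]. They reach the noiseless counting bound by sequential extension, using a designed and exactly known pattern of gaps. Lin [10] bounds the number of error-free mate-pair libraries needed when insert sizes are fixed and known. In our setting there is one gap, its length is unknown, and the reads are noisy.

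We borrow several tools. Using mates to make assembly local is an idea from practical assemblers such as ALLPATHS [11]. Our denoising step adapts the population recovery method of Lovett and Zhang [12] and De, Saks and Tang [13]. Repeats are controlled with the Fine–Wilf theorem [14].

Logarithms without a base are natural, and "w.h.p." means with probability tending to one as $G\to\infty$.

## II. Unaligned reads from a random genome

Fix $q\ge2$, $p\in[0,1-1/q)$, $\ell>0$, and a continuous probability density $f$ with compact support in $(0,\infty)$. Let $G=nD$ and $L=\lceil\ell\log G\rceil$.

Positions are elements of $\mathbb Z_G$. The haplotype $H^1$ has independent uniform letters in $\mathbb Z_q$. The other is $H^2=H^1+\sigma$, where $\sigma$ is independently uniform among the nonzero letters at multiples of $D$, and zero elsewhere. *Column* $j$ of the genotype is the unordered pair of letters at $j$.

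Write $H^h[j]$ for the word of length $L$ that starts at $j$. The two words at a position differ in at most one letter. They are therefore determined, as a pair, by the genotype.

There are $\mathrm{Poiss}(\lambda G)$ independent reads. Each chooses a uniform $h\in\{1,2\}$, a uniform position $i$, and an insert size $j-i=\lceil D\tau\rceil$, where $\tau$ has density $f$. We call $(i,j)$ its *placement*, and write $\mu$ for the law of the insert size, so that $\max\mu=O(1/D)$.

The read reports only the ordered pair of noisy copies of $H^h[i]$ and $H^h[j]$. Each letter is independently replaced, with probability $p$, by a uniformly chosen different letter. The capacity of this channel is

$$I=\log q+p\log\frac p{q-1}+(1-p)\log(1-p).$$

The assembler knows the model parameters. Recovery is exact, up to rotation and exchange of the haplotypes. Throughout,

$$\lambda\le G^{o(1)},\qquad(\log G)^{C_*}\le D\le G^{o(1)},$$

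where $C_*=C_*(p,q)$ is fixed in Section IV-A. Choose an integer $w_0=\Theta(D)$ and a constant integer $\kappa\ge2$ so that, with $w=\kappa w_0$, all insert sizes lie in $[w_0,w-2L]$. Hamming distance is denoted by $d$.

We will often use the following fact. Given $\sigma$, the differences of letters along the edges of any forest on the positions are independent and uniform. In particular, the difference of words at two distinct positions is uniform.

## III. Reads shorter than the critical length

**Theorem III.1.** *If $2\ell I<1$, the mutual information between the genome and the reads is at most $G^{1-\Omega(1)}$. Every assembler recovers the genotype with probability tending to zero.*

*Proof.* Let $Y$ be one read. Its marginal law is uniform, so its mutual information with $H=(H^1,H^2)$ is $\mathbb E\log R$, where $R=q^{2L}P(Y\mid H)\le q^{2L}$.

Expand $R$ as an average over haplotypes and placements. Write $R=A+B$, where $B$ collects the placements starting within $3w$ of the true one. The words at any other placement are uniform and independent of $Y$, so $\mathbb EA\le1$.

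Given the genome and the true placement, the distance from an end of $Y$ to any fixed word stochastically dominates $\mathrm{Bin}(L,p)$. Hence, except with probability $O(w)e^{-2\epsilon^2L}$, both ends are at distance at least $(p-\epsilon)L$ from all words within $4w$ positions of the true start. Likelihood decreases with distance, so on this event

$$B\le \frac{7w}{G}\exp\bigl(2L(I+O(\epsilon))\bigr).$$

For $p=0$ this bound always holds. Taking $\epsilon$ small gives $P(B>G^{-\gamma})\le G^{-\gamma}$ for some $\gamma>0$. By Jensen's inequality,

$$\mathbb E\log R\le\mathbb E\log(A+G^{-\gamma})+G^{-\gamma}\log(q^{2L}G^\gamma)=O(LG^{-\gamma}).$$

The reads are independent given $H$, so together they carry at most $\lambda G$ times this amount. Each genotype, up to rotation, has probability at most $G2^nq^{-G}$. Fano's inequality completes the proof. ∎

## IV. Reads longer than the critical length

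**Theorem IV.1.** *Suppose $2\ell I>1$ and $\lambda\ge\epsilon D/\log G$ for a fixed $\epsilon>0$. An algorithm running in time polynomial in $G$ recovers the genotype w.h.p. The same holds for a haploid genome, that is, with $\sigma=0$.*

The algorithm is a sequential decoder. Reads whose left end matches an assembled stretch reveal the multiset of words just beyond it. This multiset determines the next column, even in the presence of repeats. A separate procedure supplies the first stretch.

Put $\rho=1-pq/(q-1)$. A noisy copy $y$ of a word $u$ of length $m$ satisfies $\mathbb E\,d(y,v)=pm+\rho\,d(u,v)$. Fix a small $\delta>0$ and let $\Delta=4\delta/\rho$. There is $\gamma>0$ such that, for $(1-\delta)L\le m\le L$ and a uniform word $U$,

$$P\bigl(d(y,u)>(p+\delta)L-1\bigr)\le G^{-\gamma},\tag{3}$$

$$P\bigl(d(y,v)\le(p+2\delta)L\bigr)\le G^{-\gamma}\quad\text{if }d(u,v)>\Delta L-1,\tag{4}$$

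$$P\bigl(d(U,v)\le(p+4\Delta)L\bigr)\le G^{-1/2-\gamma}.\tag{5}$$

The first two follow from Hoeffding's inequality. The third is the volume bound for Hamming balls, and holds for small $\delta$ because $\ell I>1/2$.

Call position $j$ *close* to $v$ if both words at $j$, cut to the length of $v$, are within distance $\Delta L$ of $v$. Call $(i,j)$ close to $(u,v)$ if this holds at both ends. Let $\beta_v(j)$ be the larger, over the two words at $j$, of the probability that a noisy copy falls within $(p+2\delta)L$ of $v$.

A *window* is an interval of length at most $((2\kappa)^5+20)w$. For a window $J$, let $\alpha_J(i)$ be the larger, over the two words at $i$, of the probability that a noisy copy falls within $(p+\delta)L$ of some word starting in $J$.

**Lemma IV.2.** *There is a constant $C_1$ such that, w.h.p., the following hold for all windows $J$ and all words $u,v$ of length $L$.*

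*(a) The positions of $J$ close to $v$ lie in at most $C_1$ intervals of length $L$.*

*(b) $\displaystyle\sum_{i:\,\mathrm{dist}(i,J)\ge L}\ \sum_j\mu(j-i)\,\alpha_J(i)\,\beta_v(j)\le L^9/D$.*

*(c) The sum of $\beta_u(i)\beta_v(j)$, over pairs with $w_0/2\le j-i\le w$ that are not close to $(u,v)$, is at most $G^{-\gamma/2}$. This part holds for every word length in $[(1-\delta)L,L]$.*

The proof is in Appendix A. We call such a genome *typical*.

### A. Reads anchored in a known stretch

Let $\mathrm{Spec}[a,b]$ be the multiset of words $H^h[j]$ with $h\in\{1,2\}$ and $a\le j\le b$. Let $\mathrm{Words}[a,b]$ be its support.

We need exact multiplicities, even for words that differ in one letter. Write $T\varphi(u)$ for the mean of a function $\varphi$ at a noisy copy of $u$.

**Lemma IV.3.** *There is $C_0=C_0(p,q)$ with the following property for large $G$. For each word $v$ and each set $S$ of at most $L^2$ words, one can compute in polynomial time a function $\varphi=\varphi_{v,S}$ such that:*

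*(a) $|\varphi|\le L^{C_0}$, and $\varphi(y)=0$ when $d(y,v)>(p+2\delta)L$;*

*(b) $T\varphi\ge0$ everywhere, $1-L^{-3}\le T\varphi(v)\le1$, and $T\varphi\le L^{-3}$ on $S\setminus\{v\}$.*

The proof is in Appendix B. We take $C_*=2C_0+10$.

**Lemma IV.4.** *Fix a typical genome and $a\le b\le b'$ such that $[a,b'+w]$ is a window. Fix a set $V$ with $\mathrm{Words}[a,b]\subseteq V\subseteq\mathrm{Words}[a,b']$. From $V$ and a batch of reads of rate $\lambda_0\ge D/L^2$, one can compute in polynomial time a multiset $N$ satisfying*

$$\mathrm{Spec}[a+w,b+w_0]\le N\le\mathrm{Spec}[a,b'+w],$$

*except with probability $G^{-\omega(1)}$.*

*Proof.* Call a read *anchored* if its left end is within $(p+\delta)L$ of a member of $V$. Let $\mathcal S$ be the family of sets obtained by taking all subwords of length $L$ of some $2C_1$ strings of length $2L$. This family has polynomial size. For $S\in\mathcal S$, put

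$$Z_{v,S}=\frac2{\lambda_0}\sum_{\text{anchored reads}}\varphi_{v,S}(\text{right end}).$$

Let $N(v)$ be the integer nearest to $\min_SZ_{v,S}$.

By Lemma IV.2(b), reads starting at distance at least $L$ from $[a,b']$ contribute $O(L^{C_0+9}/D)=o(1)$ to the mean. The remaining reads give

$$\mathbb EZ_{v,S}=\sum_h\sum_{j=a}^{b'+w}\pi_h(j)\,T\varphi_{v,S}(H^h[j])+o(1).$$

Here $\pi_h(j)\in[0,1]$ is the probability that a read from haplotype $h$ with right end at $j$ is anchored and starts at distance less than $L$ from $[a,b']$. For $j\in[a+w,b+w_0]$, every possible left end starts in $[a,b]$. Thus $\pi_h(j)\ge1-G^{-\gamma}$ there, by (3).

Since $T\varphi\ge0$, and $v$ occurs $O(L)$ times in the window, every $S$ gives a mean of at least $\mathrm{Spec}[a+w,b+w_0](v)-o(1)$.

By Lemma IV.2(a), some $S\in\mathcal S$ contains the words at all positions of the window close to $v$. For this $S$, those words other than $v$ contribute $O(L^{-2})$. By (4), the positions not close to $v$ contribute $O(wL^{C_0}G^{-\gamma})$. So this mean is at most $\mathrm{Spec}[a,b'+w](v)+o(1)$.

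Finally, $Z_{v,S}$ is a compound Poisson sum with terms of size at most $2L^{C_0}/\lambda_0$. The same estimates show that it has $O(\lambda_0L)$ nonzero terms on average. By Bernstein's inequality, it deviates from its mean by $1/4$ with probability $\exp(-\Omega(\lambda_0/L^{2C_0+1}))=G^{-\omega(1)}$. Take a union bound over $v$ and $S$. ∎

### B. Repeats within a window

Put $K=L-1$. A *repeat* is a pair of positions $i<i'$ at which the same word of length $K$ starts, on either haplotype. Its *offset* is $i'-i$. When $\ell\log q<1$, many windows contain repeats. However, the repeats in any one window are tightly constrained.

**Lemma IV.5.** *W.h.p. the following holds in every window containing a repeat. Let $i_0$ and $i_1$ be the first and last positions involved in its repeats, and let $g$ be the greatest common divisor of their offsets. Then*

$$i_1-i_0-K<g.\tag{6}$$

The proof is in Appendix C. Every offset is at least $g$. Hence all positions involved in repeats lie in the two intervals $[i_0,i_0+K)$ and $(i_1-K,i_1]$.

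**Lemma IV.6.** *Let $a'\le a\le s<s'\le b\le b'$ and $\mathrm{Spec}[a,b]\le N\le\mathrm{Spec}[a',b']$. Suppose the words of length $K$ at $s$ and $s'$ contain no SNP. Suppose also that the repeats in $[a',b'+1]$, if any, lie in $(s,s')$ and satisfy (6). Then columns $s,\dots,s'$ can be computed in polynomial time from $N$ and the word of length $K$ at $s$.*

*Proof.* View $N$ as a de Bruijn multigraph, in which each word is an edge from its prefix of length $K$ to its suffix of length $K$. Call the vertex at $s$ the source. A vertex at a position outside $(s,s')$ has no other position. Thus a walk from the source never returns to a position $\le s$, and from position $s'$ onwards it advances one position per step.

*Removing the uncertain ends.* For a vertex $z$, restrict $N$ to the edges lying on walks from the source to $z$. Among the restrictions that are flows of value two from the source to $z$, choose one with the most edges, counted with multiplicity.

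The vertex at $s'$ gives such a flow, namely $\mathrm{Spec}[s,s'-1]$. Vertices at earlier positions give fewer edges. So the chosen $z$ has a position $j\ge s'$.

The edges at each position in $[s',j-1]$ form a cut with no backward edges, so they carry two units. The chosen restriction is therefore exactly $\mathrm{Spec}[s,j-1]$, and its size gives $j-s$. We now work in this graph.

*Columns near the ends.* Let $A_m$ be the set of vertices reached from the source in exactly $m-s$ steps. By induction, for $m\le i_0$ it is the set of vertices at position $m$.

A vertex at a position $m<i_0$ is reached only in $m-s$ steps, whereas some vertex at $i_0$ is also reached later. So $i_0$ is the least $m$ for which $A_m$ meets some $A_{m'}$ with $m<m'\le j$. If there is no such $m$, there are no repeats, and the sets $A_m$ give every column.

Otherwise we obtain $i_0$ and the columns up to $i_0+K-1$. Working backwards from $z$ gives $i_1$ and the columns from $i_1$ onwards.

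*The remaining columns.* Suppose the vertices are labeled by residues modulo some integer, increasing by one along each edge. Following the two haplotypes shows that the modulus divides every offset. Position modulo $g$ is such a labeling. So trying all moduli finds $g$, and the position of every edge modulo $g$.

The first letters of the edges in one residue class form the multiset union of the columns of $[s,j-1]$ in that class. By (6), fewer than $g$ consecutive columns are still unknown. Each class therefore contains at most one of them, and subtraction recovers it. ∎

### C. Finding the first stretch

**Lemma IV.7.** *Under the assumptions of Theorem IV.1, one can find $16w$ consecutive columns in polynomial time, w.h.p.*

*Proof.* Let $m=L-\lfloor\delta L\rfloor$. A *piece* of a read consists of a subword of length $m$ from each end, each followed by at least one more letter of that end. Its *location* is the pair of genomic positions where these subwords start. The distance between two pairs of words is the larger of the two Hamming distances.

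Take one read from a separate batch, and let $Y$ be its first piece, at location $(i,j)$. For $0\le t\le16w$, let $x_t$ be the pair of words of length $m$ in $H^1$ at $(i+t,j+t)$. W.h.p. the following hold for all such $t$.

1. Every piece at $(i+t,j+t)$ is within $(p+\delta)L$ of $x_t$. No piece from another location is within $(p+4\Delta)L$ of $x_t$.
2. $Y$ is within $(p+\delta)L$ of $x_0$. It is not within $(p+4\Delta)L$ of the pair in $H^1$ at any other location.
3. At least $\sqrt L$ reads have a piece at $(i+t,j+t)$. At each end, the letters that follow these pieces with frequency above $p/(q-1)+\rho/4$ are exactly the letters of the next column.

For 1 and 2, use (3) and a first moment bound. Each location has $G^{o(1)}$ pieces on average. There are at most $Gw$ locations starting more than $3w$ from a given one. By (5), each gives a false match with probability at most $G^{-1-2\gamma}$. Each of the $O(w^2)$ remaining locations differs from the given one in at least one position. The difference of words there is uniform, so the probability is at most $G^{-1/2-\gamma}$.

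For 3, the number of pieces at the location is Poisson with mean $\lambda\lfloor\delta L\rfloor^2\bigl(f((j-i)/D)+o(1)\bigr)/D$. With probability arbitrarily close to one, $f((j-i)/D)$ exceeds a fixed positive constant, and the mean is then $\Omega(\log G)$. A letter outside the column is reported with probability $p/(q-1)$. For a letter in the column, the probability is larger by at least $\rho/2$. So 3 fails with probability $G^{-\Omega(1)}$ for each of the $G^{o(1)}$ values of $t$.

Now search for a pair $z$ that is within $(p+2\delta)L$ of $Y$, and of pieces from at least $\sqrt L$ reads. The pair $x_0$ qualifies.

For any $z$, count the reads that have such a piece at a location not close to $z$. By Lemma IV.2(c), this count is Poisson with mean at most $G^{-\gamma/3}$. W.h.p. it is below $\sqrt L$ for all $z$. So the pair found is close to some location, and by 2 that location is $(i,j)$. Thus $z$ is within $\Delta L$ of $x_0$.

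Suppose $z$ is within $\Delta L+1$ of $x_t$. By 1, the pieces within $(p+2\Delta)L$ of $z$ are exactly those at $(i+t,j+t)$. By 3, they give the next column at each end. Append a letter of that column to each word of $z$, and drop the first letter. Each word covers at most one SNP, so the bound $\Delta L+1$ persists. Repeat this $16w$ times. ∎

### D. Proof of Theorem IV.1

Split the reads at random into a constant number of batches, and apply Lemma IV.7. Suppose that columns $t-15w,\dots,t+L-1$ are known. We find column $t+L$ by running five trials.

In trial $k\in\{1,\dots,5\}$, put $a=t-3kw$ and start with $V=\mathrm{Words}[a,t]$. Apply Lemma IV.4 a total of $m_k=(2\kappa)^k$ times. Use a new batch each time, and add the support of the output to $V$. By induction, the last output satisfies

$$\mathrm{Spec}[a+w,\,t+m_kw_0]\le N\le\mathrm{Spec}[a,\,t+m_kw].$$

The *margins* of the trial are $[a,a+w+L]$ and $[t+m_kw_0-L,\,t+m_kw+1]$. There are positions $s\in\{a+w,a+w+L\}$ and $s'\in\{t+m_kw_0-L,t+m_kw_0\}$ whose words contain no SNP, and the known columns identify such an $s$. If no repeat involves a position in the margins, Lemma IV.6 gives column $t+L$.

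Margins of different trials are more than $K$ apart, and all lie in one window. By Lemma IV.5, the repeats in that window occupy two intervals of length at most $K$. So at most two trials are affected, and the majority answer is correct.

The same batches serve for every $t$. Indeed, a union bound covers the $O(G)$ applications of Lemma IV.4 that arise when each $t$ starts from the true columns. By induction, these are the only applications the algorithm makes. Nothing in the argument requires $\sigma\ne0$. ∎

## V. Unaligned reads covering two SNPs

It remains to assign the alleles to the two haplotypes. Assume that the integers $k\ge1$ with $f(k)>0$ have greatest common divisor one. Put $P(W=k)=f(k)/\sum_mf(m)$. An *edge* of span $k$ joins SNPs $s$ and $s'=s+kD$, where $f(k)>0$.

Order the alphabet. At each SNP, score the smaller allele as $+1$, the larger as $-1$, and other letters as $0$. A read covering two SNPs *votes* with the product of its two scores. It is *informative* if this vote is nonzero. An informative vote is wrong with probability

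$$\theta=2p'(1-p'),\qquad p'=\frac p{p+(q-1)(1-p)}.$$

For $q=2$ this is the noise model of [1].

*Coverage $c$* means that the expected number of informative reads is $cn\log n$. An edge of span $k$ then receives $(cP(W=k)+o(1))\log n$ of them on average. Also $\lambda=\Theta(D/\log G)$, which is enough for Theorem IV.1.

**Theorem V.1.** *In this setting, let $c^*$ be as in (1).*

*(i) If $2\ell I>1$, there is $c_0=c_0(\ell,p,q,f)$ such that, for $c>c_0$, a polynomial-time algorithm recovers both haplotypes w.h.p.*

*(ii) If also $\ell\log q>2/3$, this holds for every $c>c^*$.*

*(iii) If $c<c^*$, every algorithm fails w.h.p., even when given the genotype and all placements.*

The difficulty is that some reads cannot be placed even when the genotype is known. Some edges can lose a constant fraction of their reads, and we must show that these edges are rare enough.

### A. Ambiguous placements

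Let $\bar H$ be the sequence carrying the smaller allele at each SNP. A *copy* of a placement $(i,j)$ is a placement $(i',j')$ close to $(\bar H[i],\bar H[j])$. It is *distant* if $|i'-i|>10w$. Distinct positions $i,i'$ are *twins* if $|i-i'|\le3w$ and $d(\bar H[i],\bar H[i'])\le2\Delta L$. Let $P_s$ be the set of $L$ positions whose words cover $s$.

**Lemma V.2.** *Fix $r$ with $1/2<r<\ell\log q$, and take $\delta$ small enough.*

*(a) Let $0\le x\le1$. With probability at most $G^{-r(1+x)}$, a given window contains positions $i\le i''$ with $i''-i\ge xL-1$ that both have twins on their left. The same holds on the right, and with the range $3w$ replaced by $11w$.*

*(b) Fix an edge $(s,s')$, and condition on $\sigma$ and the genome within $5w$ of $s$. Fix $F\subseteq P_s$ and $F'\subseteq P_{s'}$ such that no two members of $F\cup F'$ are twins. Let $aL$ and $bL$ count the members of $F$ and $F'$ that occur in placements of $F\times F'$ having a distant copy. Then $P(a+b\ge z)\le G^{-rz+o(1)}$, uniformly for $0\le z\le2$.*

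The proof is in Appendix D. Since $2r>1$, part (a) shows that w.h.p. no window has two positions at least $L$ apart with twins on the same side, even at range $11w$. In particular, no copy has $2w<|i'-i|\le10w$.

For each edge $e=(s,s')$ we discard positions from $P_s$ and $P_{s'}$ by one of two rules.

* The *strict* rule discards every position that has a twin.
* The *lenient* rule discards a position if it has a twin on its left, or a twin more than $2L$ to its right.

Under either rule, no two remaining positions are twins. A placement is *used* if both its positions remain and it has no distant copy. Let $x,x'$ be the discarded fractions of $P_s,P_{s'}$. The fraction $u_e$ of the $L^2$ placements that are used satisfies

$$u_e\ge(1-x)(1-x')-ab.\tag{7}$$

Each read draws a radius uniformly from $[(p+\delta)L,(p+2\delta)L]$. It *matches* $(i,j)$ if its ends are within this radius of $\bar H[i]$ and $\bar H[j]$. For each edge, a read matching some used placement is put at one such placement and votes accordingly. The algorithm outputs the assignment of alleles that agrees with the most votes. Spans are bounded, so the Viterbi algorithm finds this assignment, as in [1].

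Call a match *accidental* if the read's true placement is not a copy of the matched one. For each edge, the number of reads with an accidental match is Poisson with mean at most $G^{-\gamma/3}$, by Lemma IV.2(c). By (3), the same holds for the reads from used placements that fail to match them. W.h.p. both counts are below $\sqrt L$ for every edge.

### B. Proof of Theorem V.1

*Part (ii).* Use the strict rule, and take $r>2/3$. Put $y=\min\{1,x+x'\}$. At least $yL/2$ discarded positions have twins on the same side. So a given value $y>0$ has probability at most $2G^{-r(1+y/2)}\le2G^{-3ry/2}$. By (7), $1-u_e\le y+(a+b)/2$. Lemma V.2(b) now gives

$$P(1-u_e\ge t)\le G^{-3rt/2+o(1)},\qquad0\le t\le1.\tag{8}$$

As $3r/2>1$, w.h.p. every $u_e$ exceeds a fixed positive constant.

A used placement has no copy other than itself. Let $Z_e$ be the number of correct votes minus the number of wrong votes among the reads that truly come from used placements of $e$. The algorithm's corresponding total differs from $Z_e$ by at most $3\sqrt L$.

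Given the genome, the $Z_e$ are independent differences of Poisson variables. Chernoff's bound gives, for any fixed $B<1-2\sqrt{\theta(1-\theta)}$ and any set $\mathcal C$ of edges,

$$P\Bigl(\sum_{e\in\mathcal C}Z_e\le3\sqrt L\,|\mathcal C|\ \Big|\ H\Bigr)\le\prod_{e\in\mathcal C}n^{-u_e\,cB\,P(W=\mathrm{span}\,e)+o(1)}.\tag{9}$$

Choose $B$ and $\epsilon>0$ so that $1+\epsilon$ is at most both $cB\min\{\mathbb EW,2\}$ and $3r/2$.

An incorrect output has *switches*, which are gaps between consecutive SNPs where its parity is wrong. It errs exactly on the edges that span an odd number of switches. Put two consecutive switches in the same cluster when their distance is less than the largest span. No edge spans switches of two clusters. So some cluster cuts a set $\mathcal C$ of edges for which the event in (9) occurs.

By the divisibility assumption, adjacent SNPs are joined by a path of edges of bounded length. A cluster extending over $m$ gaps therefore cuts $\Omega(m)$ edges. There are at most $n2^m$ such clusters, and (9) bounds each probability by $n^{-\Omega(m)}$. Clusters longer than a suitable constant thus contribute $o(1)$.

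There are $O(n)$ shorter clusters. For these we use the free distance computation of [1]. A single switch cuts $k$ edges of each span $k$, and two or more switches cut at least two edges of each span. Hence

$$\sum_{e\in\mathcal C}P(W=\mathrm{span}\,e)\ge\min\{\mathbb EW,2\}.$$

Let $t$ be the largest value of $1-u_e$ on the boundedly many edges of $\mathcal C$. Then (9) is at most $n^{-(1+\epsilon)(1-t)+o(1)}$. By (8), $\mathbb E\,n^{(1+\epsilon)t}\le n^{o(1)}$. So the short clusters contribute $n^{-\epsilon+o(1)}$ in total.

*Part (i).* Use the lenient rule. If $P_s$ has discarded positions of both kinds, then two positions at least $L$ apart have twins on their left. Otherwise all its discarded positions have twins on one side. Lemma V.2(a) therefore gives $P(x\ge t)\le3G^{-r(1+t)}$ for $0<t\le1$, and likewise for $x'$.

Choose $\epsilon>0$ with $r(2-\epsilon)>1$, and note that $1+\max\{x,x'\}\ge x+x'$. Combining this with Lemma V.2(b), w.h.p. every edge satisfies

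$$x,x'\le1-\epsilon,\qquad x+x'+a+b\le2-\epsilon.$$

One of $1-x-a$ and $1-x'-b$ is then at least $\epsilon/2$. By (7), $u_e\ge\epsilon^2/2$.

Ignore accidental matches, which change each total by $O(\sqrt L)$. A placement is a copy of at most one used placement of $e$. The reads from the used placements themselves give a mean excess of correct votes of at least $\epsilon'c\log n$, where $\epsilon'>0$ does not depend on $c$.

Any other copy is shifted to the right by at most $2L$, at exactly one end. A shift at both ends would give two positions more than $L$ apart with twins on their left. The letter scored at the shifted end is not at a SNP.

Couple the reads from the two haplotypes at such a copy by exchanging the two alleles in the letters reported at SNPs. This reverses the vote. Because the radius is random, it changes the probability of a match by $O(1/L)$. So the mean vote of such a read is $O(1/L)$.

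There are at most $9L^2$ copies in all, carrying $O(c\log n)$ reads on average. By Bernstein's inequality, the excess of correct votes is at most $3\sqrt L$ with probability at most $n^{-\epsilon''c+o(1)}$, where $\epsilon''>0$ does not depend on $c$. For $c>1/\epsilon''$, w.h.p. every edge has a correct majority. The edges connect all SNPs, so the output is correct.

*Part (iii).* This is the converse of [1], adapted to the circle. Given the genotype and the placements, the assignment of alleles is uniform. Its likelihood depends only on how many votes it agrees with.

Take a single switch if $\mathbb EW\le2$, and two adjacent switches otherwise. The numbers of wrong and correct votes across this cluster are independent Poisson variables. Their means are $\theta m$ and $(1-\theta)m$, where $m\sim c\min\{\mathbb EW,2\}\log n$. By Stirling's formula, both equal $\lfloor m\sqrt{\theta(1-\theta)}\rfloor$ with probability $n^{-c/c^*+o(1)}$.

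There are $\Theta(n)$ translates of the cluster that involve disjoint sets of reads. So the number of ties tends to infinity in probability. Applying any even number of the tied clusters leaves the likelihood unchanged. The posterior probability of the true haplotypes thus tends to zero in probability, and so does the probability of success. ∎

*Remark 1.* For $q=4$ and $p\ge0.075$, the condition $2\ell I>1$ already implies $\ell\log q>2/3$. For smaller $p$, we have not determined the best coverage constant in the range $1/(2I)<\ell\le2/(3\log q)$.

*Remark 2.* We do not claim that the number of reads in Theorem IV.1 is optimal for the genotype alone. The constant $C_*$ and the degree of the running time are large. Genomes with long repeats, insertion and deletion errors, and unknown strand orientation lie outside the model.

## Appendix

### A. Proof of Lemma IV.2

Condition on $\sigma$. There are polynomially many choices of $J,u,v$. We use the following Chernoff bound: a sum of independent $[0,1]$ variables with total mean at most one exceeds $L^2$ with probability at most $e^{2-L^2}=G^{-\omega(1)}$.

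(a) If the claim fails, $J$ has $C_1+1$ positions close to $v$ that are pairwise at least $L$ apart. By (5) and independence, this has probability at most $(|J|G^{-1/2})^{C_1+1}$. Take $C_1$ large.

(b) Condition on the words starting in $J$. If $\mathrm{dist}(i,J)\ge L$, then (5) gives $\mathbb E\alpha_J(i)\le4|J|G^{-1/2-\gamma}$.

Divide the circle into blocks of length $w$, the last possibly shorter. Within a block, these $\alpha_J(i)$ are independent along each residue class modulo $L$. So they sum to at most $L^3$, except with probability $G^{-\omega(1)}$. The same argument, without conditioning, bounds the sum of $\beta_v$ on every interval of length $2w$ by $L^3$. The terms with $i$ in one block thus contribute $O(L^6/D)$.

Only $O(1)$ blocks are within $2w$ of $J$. The contributions of the other blocks split into a bounded number of independent families. Their total mean is $O(G\cdot wG^{-1-2\gamma})=o(L^6/D)$. Truncate each contribution at the bound just obtained, rescale, and apply the Chernoff bound. The total is $O(L^8/D)$.

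(c) By (4), each term is at most $G^{-\gamma}$, so each block contributes at most $w^2G^{-\gamma}$. By (5), the total mean is $O(wG^{-2\gamma})$. The same splitting into independent families bounds the total by $O(L^2w^2G^{-\gamma})\le G^{-\gamma/2}$. ∎

### B. Proof of Lemma IV.3

The construction follows [12], [13]. We use a polynomial of the kind in [15], and square it to make $T\varphi$ nonnegative.

Choose $\eta\in(0,1)$ with $(2e/\eta)^\eta\le e^{\rho^2/8}$. Then choose $0<\zeta\le\eta/2$ with $\zeta\log(e/\zeta)<\eta\sqrt\zeta$. Let $R=\lceil A\log L\rceil$ for a large constant $A$.

Let $Q$ be the Chebyshev polynomial of degree $\lfloor\eta R/2\rfloor$ for the interval $[\zeta R,R]$, scaled so that $Q(0)=1$. On that interval, $|Q|=O(e^{-\eta\sqrt\zeta R})$. Put

$$P(k)=Q(k)\prod_{1\le i\le\zeta R}(1-k/i).$$

The product vanishes at the positive integers up to $\zeta R$. At the remaining integers up to $R$, its absolute value is at most $(e/\zeta)^{\zeta R}$. So $P$ has degree at most $\eta R$, $P(0)=1$, and $|P(k)|\le e^{-\Omega(R)}$ for $k=1,\dots,R$. Write $P(k)=\sum_ja_j\binom kj$. The $a_j$ are finite differences of $P$ at zero, so $|a_j|\le2^j$.

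Call $u\in S\cup\{v\}$ *near* if $d(u,v)\le R$, and *far* otherwise. Let $\mathcal D$ consist of the sets of at most $\eta R$ coordinates on all of which some one near word differs from $v$. Define

$$\psi(u)=\sum_{J\in\mathcal D}a_{|J|}\prod_{i\in J}\mathbf 1\{u_i\ne v_i\}.$$

Then $\psi(u)=P(d(u,v))$ for near $u$. The absolute values of the coefficients sum to at most

$$(L^2+1)(2e/\eta)^{\eta R}\le\Lambda:=2L^2e^{\rho^2R/8}.$$

Let $E$ be the set of words within $(p+\delta)L$ of $v$ that are strictly closer to $v$ than to every far word. Hoeffding's inequality and (3) give

$$T\mathbf 1_E(v)\ge1-L^2e^{-\rho^2R/2}-G^{-\gamma},\qquad T\mathbf 1_E(u)\le e^{-\rho^2R/2}\quad\text{for far }u.$$

Set $\varphi=T^{-1}(\psi^2\,T\mathbf 1_E)$. Then $T\varphi\ge0$ and $T\varphi(v)=T\mathbf 1_E(v)$. At other near words, $T\varphi\le e^{-\Omega(R)}$. At far words, $T\varphi\le\Lambda^2e^{-\rho^2R/2}=4L^4e^{-\rho^2R/4}$. Taking $A$ large gives (b).

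The operator $T$ is a tensor power of a one-letter operator whose inverse has norm at most $2/\rho$ in the supremum norm. Each monomial $M$ of $\psi^2$ involves at most $2\eta R$ coordinates. The operator $T^{-1}MT$ acts only on these coordinates, and has norm at most $(2/\rho)^{2\eta R}$. Hence $\varphi$ is supported within distance $2\eta R\le\delta L$ of $E$, and

$$|\varphi|\le\Lambda^2(2/\rho)^{2\eta R}\le L^{C_0}.$$

This gives (a). All these functions are tables of $q^L=\mathrm{poly}(G)$ entries, and can be computed directly. ∎

### C. Proof of Lemma IV.5

Attach to a repeat $(i,i+k)$ the forest with edges $\{x,x+k\}$ for $i\le x<i+K$. Its components are the residue classes modulo $k$ in the interval $[i,i+k+K)$.

The *rank* of a family of repeats is the size of a spanning forest of the union of these graphs. A specified family of $m$ repeats occurs with probability at most $4^mq^{-\mathrm{rank}}$, where $4^m$ accounts for the haplotypes. By (5), $q^{-2K}\le G^{-1-2\gamma}$.

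The Fine–Wilf theorem [14] says that a word with periods $k,k'$ and length at least $k+k'-k_0$, where $k_0=\gcd(k,k')$, has period $k_0$.

Consider the residue classes modulo $k$ in an interval $J$, and those modulo $k'$ in an interval $J'$. For each point of $J\cap J'$, join its two classes by an edge. By the theorem, $k+k'-k_0$ consecutive points leave $k_0$ components among the $k+k'$ classes, so their edges form a forest. There are therefore two cases.

* If $|J\cap J'|\ge k+k'-k_0$, the two partitions *merge* into the residue classes modulo $k_0$ in $J\cup J'$.
* Otherwise their ranks add.

Adding repeats one at a time shows that any family has rank at least $\min\{2K,\ i_1+K-i_0-g\}$, with $i_0,i_1,g$ computed for that family.

Suppose (6) fails in a window. We find a small subfamily of rank at least $2K$. If some two repeats do not merge, take those two. If all offsets are equal, take the first and last repeats.

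Otherwise every repeat merges with one of a different offset. For merging offsets $k<k'$ we have $k+k'-k_0\le k+K$ and $k_0\le k'/2$, so $k'\le2K$. Thus all the intervals have length at most $3K$. They meet pairwise, so they lie in an interval of length $6K$. Take repeats attaining $i_0$ and $i_1$, and at most $\log_2(2K)$ more to bring the greatest common divisor down to $g$.

In all cases, the subfamily and its haplotypes can be chosen in $G^{1+o(1)}$ ways over the whole genome. A union bound completes the proof. ∎

### D. Proof of Lemma V.2

(a) There are $G^{o(1)}$ choices of the two positions and their twins. The words at the two positions cover at least $(1+x)L-1$ letters. Compare each of these letters, in $H^1$, with the corresponding letter of a twin.

Each letter is compared with one letter to its left, so the comparisons form a forest. They succeed independently with probability $1/q$, and all but $6\Delta L$ of them must succeed. This has probability at most

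$$G^{-(1+x)\ell\log q+\epsilon(\delta)},$$

where $\epsilon(\delta)\to0$ as $\delta\to0$. Taking $\delta$ small proves the claim. The variants have the same proof.

(b) Distant copies use none of the conditioned letters. By (5), a given placement is a distant copy of a member of $F\times F'$ with probability at most $L^2G^{-1-2\gamma}$. These events are independent for placements starting at least $2w$ apart. So there is a constant $C_2$ such that, except with probability $G^{-2r}$, no more than $C_2$ copies start pairwise at least $2w$ apart.

Link copies that start less than $2w$ apart. This gives at most $C_2$ groups. Each has diameter $O(w)$, and different groups use disjoint letters.

Suppose the copies in group $k$ involve $z_kL$ members of $F\cup F'$. Then $z_k\le2$ and $\sum_kz_k\ge a+b$. No position is close to the words of two members, since these would be twins. So the copies in the group occupy at least $z_kL$ distinct positions, two of which are at least $w_0$ apart.

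The words at these positions cover at least $(2+z_k)L-2$ letters. Indeed, either two consecutive positions are at least $L$ apart, which gives this count, or the words cover an interval of length $w_0$. At most eight of the words already cover that many letters, because alternate words in a minimal subcover are disjoint.

There are $G^{1+o(1)}$ ways to choose these words and the members of $F\cup F'$ that they resemble. Each word is within $\Delta L$ of a prescribed one. For small $\delta$, each choice therefore occurs with probability at most $G^{-r(2+z_k)}$. As $2r>1$, the group contributes a factor of at most $G^{-rz_k}$ to the union bound.

These factors multiply, because the groups use disjoint letters. Summing over the $G^{o(1)}$ possible lists $(z_k)$ proves the claim. ∎
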